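# Search Cost in Unlabeled Projection Pursuit: A Sharp Threshold at $n\kappa^2=2d^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection pursuit finds a non-Gaussian direction by repeatedly projecting and reweighting the data. In search dimension $d$, a direction with excess kurtosis $\kappa$ can be identified from order $d/\kappa^2$ observations, but the known efficient methods need order $d^2/\kappa^2$. We determine the exact threshold for procedures that use products with the data matrix and the squared lengths of the observations, the latter with additive error of order one. For strictly sub-Gaussian signals, including balanced two-component mixtures, the threshold is $n_\star=2d^2/\kappa^2$. Above $(1+\epsilon)n_\star$, $O(\log d)$ products recover the direction. Below $(1-\epsilon)n_\star$, every procedure with $\sqrt d/\mathrm{polylog}(d)$ products returns an asymptotically orthogonal direction. The lower bound is unconditional. It allows any projection index, any optimizer, unlimited computation between products, and polynomially many restarts with perfect validation. When the first non-Gaussian cumulant $\kappa$ has even order $k$, the threshold is $(k-2)!!\,d^{k/2}/\kappa^2$. In a linear inverse model, this gives an asymptotically tight gain law with search-dimension exponent $1/4$.

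## 1 Introduction

Projection pursuit is carried out by a search. The procedure projects the sample on a trial direction, weights the observations by their projections, and uses the weighted sum to choose the next direction. A sample can determine the signal direction without letting such a search find it.

Grozavescu and Girolami (2026) meet this distinction in a linear–Gaussian inverse model. For the global minimizer of empirical kurtosis, they show that operator gain of order $(d/n)^{1/8}$ suffices, up to logarithms. Their multi-start optimizer shows a different dependence on $d$, with fitted exponent $0.325$, and further restarts do not change it. They leave open both the form of this dependence and a lower bound with the eighth power of the gain.

An analysis of one optimizer would leave open whether another index or update rule does better. We therefore ask for the threshold of the best search. The answer is

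$$
n_\star=\frac{2d^2}{\kappa^2}.
$$

The order $d^2$ is the conjectured limit of efficient clustering with unknown covariance (Davis et al., 2021). Earlier lower bounds at this order leave constant or larger factors unresolved.

There are three contributions.

- We prove an all-or-nothing transition at $n_\star$. Raising the budget from $O(\log d)$ to almost $\sqrt d$ products does not change even the leading constant.
- We prove the corresponding law at every even order. It covers mixtures with any fixed number of components.
- We develop a lower-bound method for procedures that see the lengths of the observations. The optimal procedure uses these lengths, and they destroy the conditional Gaussianity on which matrix–vector lower bounds usually rest.

## 2 Setup and query model

Let $v$ be uniform on $S^{d-1}$. The rows of $X\in\mathbb R^{n\times d}$ are

$$
x_i=\xi_iv+(I-vv^\top)z_i,\qquad \xi_i\sim\nu,\quad z_i\sim\mathcal N(0,I_d),
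$$

with all variables independent. The law $\nu$ is known and may depend on $d$. We write $\mathrm{He}_j$ for the monic Hermite polynomials.

**Assumption 1.** Fix an even $k\ge4$ and $K\ge1$. The law $\nu$ is symmetric, has density $\ell$ relative to $\mathcal N(0,1)$, and satisfies:

1. Its moments of order below $k$ are standard Gaussian, and $\kappa=\mathbb E\,\mathrm{He}_k(\xi)$ has $|\kappa|\ge d^{-K}$.
2. $\ell\le K$ and $\|\ell-1\|_{L^2(\mathcal N(0,1))}\le K|\kappa|$.
3. $\mathbb Ee^{t\xi}\le e^{t^2/2}$ for all real $t$.

For $k=4$, $\kappa$ is the excess kurtosis, and the last condition places us on the negative-kurtosis branch.

**Mixtures.** Let $\xi=\alpha B+\sqrt{1-\alpha^2}\,Z$, where $Z$ is standard normal and $B$ has the $M$-point Gauss–Hermite quadrature law. Suppose $\alpha$ is bounded away from one and is at least a fixed negative power of $d$. Then Assumption 1 holds with $k=2M$ and $\kappa=-M!\,\alpha^{2M}$ (Appendix A.9). For $M=2$ this is the sphered, balanced two-component Gaussian mixture.

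**Procedures.** A procedure is given the squared lengths

$$
N_i=\|x_i\|^2+\varepsilon_i,\qquad \varepsilon_i\sim\chi^2_2\ \text{independently}.
$$

The error has order one, whereas $\|x_i\|^2$ has order $d$ and fluctuates by $\sqrt d$. The procedure then makes $T$ adaptive queries. A *right query* $u\in\mathbb R^d$ returns $Xu$, and a *left query* $w\in\mathbb R^n$ returns $X^\top w$. The responses are exact. The queries and the unit output $\hat v$ are arbitrary measurable, possibly randomized, functions of the past.

Any projection index is a function of $Xu$, so its value and gradient cost two queries. The model thus contains full-batch gradient descent and Adam on any index, FastICA, and approximate message passing. It also contains Krylov methods on covariance matrices reweighted by projections and lengths.

## 3 The search has a sharp threshold

Put

$$
n_\star=\frac{(k-2)!!\;d^{k/2}}{\kappa^2}.
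$$

**Theorem 1 (Sharp threshold).** *Under Assumption 1, fix $\epsilon\in(0,1)$ and $A>0$, and let $d\to\infty$.*

*(a) If $n\ge(1+\epsilon)n_\star$, a procedure with $O(\log d)$ queries and $O(nd\log d)$ arithmetic operations achieves $|\langle\hat v,v\rangle|\to1$ in probability.*

*(b) If $n\le(1-\epsilon)n_\star$ and $1\le T\le\sqrt d/(\log d)^{2k+8}$, then for large $d$ every procedure with $T$ queries satisfies*

$$
\Pr\left(\langle\hat v,v\rangle^2\ge\frac{T(\log d)^{k+8}}{d}\right)\le d^{-A}.
$$

A random $T$-dimensional subspace already contains a direction with squared overlap about $T/d$. Below the threshold, adaptive search exceeds this by at most a polylogarithmic factor.

The procedure in (a) is a reweighted spectral method followed by one gradient step. With $j=k/2-1$ and $\delta^0=N/(d+2)-1$, its weight is

$$
\omega(N)=\frac{\kappa}{j!\,(2d)^{j/2}}\,\mathrm{He}_j\!\left(\sqrt{d/2}\;\delta^0\right)\mathbf 1\left\{|\delta^0|\le\frac{\log d}{\sqrt d}\right\}. \tag{1}
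$$

For $k=4$ this is essentially the fourth-order blind identification of Cardoso (1989). Theorem 1 shows that this classical method is optimal in the whole class, including its constant.

Some limit on the budget is necessary.

**Proposition 1 (Larger budgets cross the threshold).** *Suppose $T\le d$, $T\to\infty$ and $n\kappa^2T^{k-1}/d^k\to\infty$. Then $T+1$ queries suffice for $|\langle\hat v,v\rangle|\to1$ in probability.*

A budget $d^\theta$ with $\theta>k/(2k-2)$ therefore beats $n_\star$ by a power of $d$. The exponent $1/2$ in Theorem 1(b) is the largest that holds for all $k$.

## 4 Why adaptation does not help

Let $P$ be the law of $(v,X,N)$. Let $Q$ be the law under which $X$ is standard Gaussian and independent of $v$. Under either law write $\xi=Xv$, so that $dP/dQ=\prod_i\ell(\xi_i)$.

We may condition on the randomness of the procedure. After each left query $w$, we answer the right query $X^\top w$ for free. We count the output as a last right query, and from now on $T$ includes it. At each step the history $\mathcal F$ determines the spans $U$ and $W$ of the right and left queries. Both have dimension at most $T$, and $X^\top W\subseteq U$. Define

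$$
\tau=\|P_Uv\|^2,\qquad R=d\tau,\qquad m=XP_Uv,\qquad \gamma=\xi-m.
$$

It suffices to show that $R$ stays small.

Under $Q$, the lengths and the left queries make the coordinates of $\gamma$ dependent and non-Gaussian. The first lemma shows that the dependence is mild apart from the constraint $\gamma\in W^\perp$. Put $L=\log d$, $t=\dim U$, $a=(d-t-1)/2$, and

$$
D_i=(1-\tau)\big(N_i-\|P_Ux_i\|^2\big),\qquad q_i(\gamma_i)=(1-\gamma_i^2/D_i)_+^{a}.
$$

**Lemma 1 (Near-independence of the rows).** *Suppose $d^{-C}\le D_i\le2d$ for all $i$, and $D_i\ge d/2$ outside a set $J$ of rows. There is an even log-concave function $q_J$, supported in $[-\sqrt{2d},\sqrt{2d}]^J$ and satisfying $\prod_{i\in J}q_i\le q_J\le1$, with the following property. Let $\mathcal B=\{\max_{i\notin J}|\gamma_i|\le3L\}$, and let $\pi$ be the probability density proportional to $\mathbf 1_{\mathcal B}\,q_J\prod_{i\notin J}q_i$. Then for every $g\ge0$,*

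$$
\mathbb E_Q[g(\gamma)\mathbf 1_{\mathcal B}\mid\mathcal F,v]=e^{O(TL^2)}\,\frac{\int_{W^\perp}g\,\pi}{\int_{W^\perp}\pi}.
$$

The error depends on the number of queries rather than the number of rows.

Extra rows can be ignored, so in (b) we take $n=\lfloor\beta^2n_\star\rfloor$ with $\beta^2=1-\epsilon$. We compare $P$ with a model in which the signal is a length-dependent change of variance, amplified by $1/\beta$. Define

$$
r(\xi,N)=\frac{\omega(N)}2\Big(\xi^2\wedge16L^2-\mathbb E_Q[\xi^2\wedge16L^2\mid N]\Big),
$$

$$
\mathcal L=\mathbb E_Q\Big[\prod_i\ell(\xi_i)\mathbf 1_{|\xi_i|\le L}\,\Big|\,\mathcal F,v\Big],\qquad
\mathcal L'=\mathbb E_Q\Big[\prod_i\Big(1+\frac{r(\xi_i,N_i)}\beta\Big)\,\Big|\,\mathcal F,v\Big].
$$

Then $\mathcal L'\ge0$ and $\mathbb E_Q\mathcal L'=1$. Set $S=TL^{k+7}$, so that $S\le\sqrt d/L^k$.

**Lemma 2 (Likelihood comparison).** *Outside an event of $P$-probability at most $d^{-A}$, the condition $S\le R\le2S$ implies*

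$$
\log\mathcal L\le\beta\log\mathcal L'+\tfrac12\beta(1-\beta)R+o(S). \tag{2}
$$

*This remains true if one standard Gaussian row is appended to $X$ and omitted from both products.*

Hölder's inequality then makes the window $S\le R\le2S$ improbable whenever $\beta<1$. The appended row is used to show that a single query cannot jump over the window. All proofs are in Appendix A.

## 5 The scaling law for the restricted search

Consider the model $\tilde y=\tilde Gz+\tilde\varepsilon$ of Grozavescu and Girolami, with $\tilde\varepsilon\sim\mathcal N(0,I_p)$. Take $\tilde G=\varsigma O$, where $O\in\mathbb R^{p\times d}$ has orthonormal columns and $\varsigma$ is the gain. Let $z$ be a balanced mixture with means $\pm\Delta v/2$. Its within-component variance is $s^2$ along $v$ and $s^2+\Delta^2/4$ across $v$. Second moments then identify the signal subspace but not the discriminant inside it.

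Put $V_\varsigma=1+\varsigma^2(s^2+\Delta^2/4)$. The restricted observations $x=O^\top\tilde y/\sqrt{V_\varsigma}$ follow the mixture of Section 2, with $\kappa=-\Delta^4\varsigma^4/(8V_\varsigma^2)$. Substitution in Theorem 1 gives the following law.

**Corollary 1 (Tight gain law).** *Fix $\Delta$ and $s$, and let $d\to\infty$ with $d^2\ll n\le d^C$. For budgets $\log d\ll T\le\sqrt d/(\log d)^{16}$, the threshold gain for recovering $v$ is*

$$
\varsigma_\star=(1+o(1))\,\frac{2^{7/8}}{\Delta}\left(\frac{d^2}{n}\right)^{1/8}.
$$

*It is the same for every fixed angular tolerance strictly between $0^\circ$ and $90^\circ$.*

Subspace estimation has gain threshold of order $(p/n)^{1/4}$. The ratio of the two thresholds therefore scales as $(d^2n/p^2)^{1/8}$.

### 5.1 Restarts and validation do not move the threshold

**Corollary 2.** *Under the conditions of Theorem 1(b), run at most $d^C$ procedures separately on the same sample, each with $T$ queries. With probability tending to one, all their outputs have overlap $o(1)$ with $v$.*

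This follows from a union bound with $A>C$. Even a selection rule that knows $v$ has no useful candidate to choose.

## 6 Related work

**Statistical limits.** Auddy and Yuan (2023) obtain linear sample complexity for independent component analysis without computational restrictions. Bui (2026) proves the minimax rate $(d/n)^{1/(4M)}$ for mixtures with unknown common covariance, using the quadrature family of Section 2. These results concern unrestricted estimators.

**Computational limits.** The order $d^{k/2}$ is supported by statistical-query bounds (Diakonikolas et al., 2017), low-degree bounds (Davis et al., 2021; Mao and Wein, 2021), and memory–sample trade-offs (Dudeja and Hsu, 2024). Those bounds concern different classes of algorithms and do not locate a sharp threshold. Ricci et al. (2025) analyze two specific methods, one step of FastICA and online stochastic gradient descent.

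**Reweighted spectral methods.** The algorithm in Theorem 1(a) is not new. Length-weighted covariances appear in Cardoso (1989), Hopkins et al. (2016), and Mao and Wein (2021). Higher-order versions appear in Damian et al. (2024). Joshi et al. (2025) explain their success by treating the length as a label. Formally inserting that label into the spectral threshold of Mondelli and Montanari (2019) predicts $n_\star$. Our main contribution is the matching lower bound.

**Query lower bounds.** The closest work is Simchowitz et al. (2018), on matrix–vector queries to a deformed Wigner matrix. We take from it the use of truncated likelihoods and a tuned Hölder exponent. Celentano et al. (2020) obtain sharp limits for first-order methods with a bounded number of iterations and $n$ proportional to $d$. Contraction queries to a spiked Gaussian tensor are studied in arXiv:2612.43030. These settings do not include the $n$ nonlinear observations $N_i$, which Lemma 1 handles.

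## 7 Discussion and limitations

The sample identifies the direction at $n\asymp d/\kappa^2$, but the best short search finds it only at $n\sim2d^2/\kappa^2$. No change of index or optimizer closes this gap within the stated budget.

The theorem concerns the query model, not all polynomial-time algorithms. It does not cover methods that form the full moment tensor or take many single-observation steps. Bounded $\ell$ excludes exactly discrete signals, for which lattice methods that read all of $X$ succeed with $d+1$ observations (Zadik et al., 2022).

The proof uses the order-one error in the lengths to obtain convexity, and we have not treated exact lengths. Positive kurtosis and odd $k$ remain open. For $k=4$, the budget at which the threshold starts to fall lies between $d^{1/2}$ and $d^{2/3}$, up to logarithms.

The exponent $0.325$ measured by Grozavescu and Girolami exceeds the optimal $1/4$. Their experiments use $d\le32$ and a different covariance, so our asymptotic result does not predict that number.

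## References

- Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.
- Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.*
- Bui, Q. D. (2026). Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. arXiv:2611.36146.
- Cardoso, J.-F. (1989). Source separation using higher order moments. *ICASSP*.
- Celentano, M., Montanari, A. and Wu, Y. (2020). The estimation error of general first order methods. *COLT*.
- Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.
- Davis, D., Díaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.
- Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
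- Dudeja, R. and Hsu, D. (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.*
- Féral, D. and Péché, S. (2007). The largest eigenvalue of rank one deformation of large Wigner matrices. *Comm. Math. Phys.*
- Grozavescu, R. and Girolami, M. (2026). Search dimension in unlabeled projection pursuit: a scaling law for subspace restriction. arXiv:2609.37917.
- Hopkins, S., Schramm, T., Shi, J. and Steurer, D. (2016). Fast spectral algorithms from sum-of-squares proofs. *STOC*.
- Joshi, N., Koubbi, H., Misiakiewicz, T. and Srebro, N. (2025). Learning single-index models via harmonic decomposition.
- Mao, C. and Wein, A. (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
- Mondelli, M. and Montanari, A. (2019). Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.*
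- *Optimal observation time and query complexity for spherical tensor PCA.* arXiv:2612.43030.
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math.*
- Ricci, F., Bardone, L. and Goldt, S. (2025). Feature learning from non-Gaussian inputs. arXiv:2503.23896.
- Simchowitz, M., El Alaoui, A. and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.
- Zadik, I., Song, M. J., Wein, A. and Bruna, J. (2022). Lattice-based methods surpass sum-of-squares in clustering. *COLT*.

# Appendix A. Proofs

Constants $C,c$ depend only on $k,K,\epsilon,A$. Put

$$
b=L/\sqrt d,\qquad \eta=L^{-3},\qquad \omega_i=\omega(N_i).
$$

In the proof of Theorem 1 we have $n\asymp n_\star\le d^C$. A quantity is *negligible* if it is $O(e^{-cL^2})$. Such errors can be summed over all rows, and we omit them. We repeatedly use Prékopa's theorem that marginals of log-concave functions are log-concave.

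The Hermite generating function gives

$$
\omega=\kappa\,[z^{k-2}]\exp\Big(\frac{\delta^0z^2}2-\frac{z^4}{4d}\Big)\quad\text{for }|\delta^0|\le b,\qquad |\omega|\le C|\kappa|b^{k/2-1}. \tag{3}
$$

Let $u\ne u'$ belong to an orthonormal basis containing $v$. In every $L^p$, the variable $\sqrt{d/2}\,\delta^0$ is within $O(d^{-1/2})$ of a standardized chi-square independent of $\langle x,u\rangle$ and $\langle x,u'\rangle$. Since $2^jj!=(k-2)!!$, convergence of moments gives

$$
\mathbb E_Q\,\omega^2,\quad \mathbb E_P[\omega^2\langle x,u\rangle^2],\quad \mathbb E_P[\omega^2\langle x,u\rangle^2\langle x,u'\rangle^2]\;=\;(1+o(1))\,d/n_\star. \tag{4}
$$

## A.1 Lemma 1 (near-independence)

**Step 1: the conditional law.** Under $Q$, the density of $(x,N)$ is proportional to $e^{-N/2}\mathbf 1\{\|x\|^2\le N\}$. Given the lengths, $X$ is therefore uniform on a product of balls. Each query conditions on a linear map determined by the past, so $X$ remains uniform on the resulting section.

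Thus $\sqrt{1-\tau}\,X|_{U^\perp}$ is uniform on the $n\times(d-t)$ matrices whose columns lie in $W^\perp$ and whose rows have squared lengths at most $D_i$. This law is invariant under rotations of $U^\perp$, and we may take $\gamma$ as the first column. Its density on $W^\perp$ is proportional to $\mathcal V(D-\gamma^2)$, with squares taken coordinatewise. Here

$$
\mathcal V(D)=\operatorname{vol}\{Y\in(W^\perp)^{2a}:\|Y_i\|^2\le D_i\text{ for every row }i\}.
$$

**Step 2: monotonicity and homogeneity.** Put $\mathcal H(D)=\mathcal V(D)/\prod_iD_i^a$. It is homogeneous of degree $-a\dim W$.

It is also nonincreasing in each $D_i$. If $e_i\in W$, this holds because $\mathcal V$ does not depend on $D_i$. Otherwise let $F(Y_i)$ be the volume of the fibre over $Y_i$ under the other constraints. The function $F$ is even and log-concave, hence nonincreasing along rays. The claim follows from

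$$
\mathcal V(D)/D_i^a\propto\int_{\|y\|\le1}F(\sqrt{D_i}\,y)\,dy.
$$

These two properties show that $(1-\theta)D\le D'\le D$ implies

$$
1\le\mathcal H(D')/\mathcal H(D)\le(1-\theta)^{-aT}. \tag{5}
$$

**Step 3: factorization.** Extend $\gamma_J$ by zero and set $q_J(\gamma_J)=\mathcal V(D-\gamma_J^2)/\mathcal V(D)$. This function is even, and it is log-concave as a marginal of the indicator of a convex set. Monotonicity of $\mathcal V$ and $\mathcal H$ gives its stated bounds. Moreover,

$$
\frac{\mathcal V(D-\gamma^2)}{\mathcal V(D)}=q_J(\gamma_J)\prod_{i\notin J}q_i(\gamma_i)\cdot\frac{\mathcal H(D-\gamma^2)}{\mathcal H(D-\gamma_J^2)}.
$$

On $\mathcal B$, (5) with $\theta=18L^2/d$ places the last factor in $[1,e^{CTL^2}]$.

Finally, each $\gamma_i$ is a coordinate of a rotation-invariant vector of squared length at most $2d$. Hence $\mathcal B$ has conditional probability at least $1/2$, and the lemma follows. $\square$

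## A.2 Slices and exponential tilts

For the density $\pi$ of Lemma 1, write

$$
\Lambda(h)=\log\int e^{\langle h,\gamma\rangle}\pi=\Lambda_J(h_J)+\sum_{i\notin J}\Lambda_i(h_i).
$$

Each term is convex, even, and zero at the origin. Let $\langle\cdot\rangle_{h_i}$ denote expectation under the $i$-th factor of $\pi$ tilted by $e^{h_i\gamma_i}$. Products and sums in the next lemma run over $i\notin J$.

**Lemma 3.** *Let $E=(T+|J|)L$.*

*(i) If $0\le g_i\le K$, $h\in W$ and $\|h\|\le d^C$, then*

$$
\log\int_{W^\perp}\pi\prod g_i\le\Lambda(h)+\sum\log\max(\langle g_i\rangle_{h_i},\tfrac12)+O(E).
$$

*(ii) If $1/2\le g_i\le2$ and $\pi\prod g_i$ is log-concave, then some $h\in W$ with $\|h\|\le d^C$ satisfies*

$$
\log\int_{W^\perp}\pi\prod g_i\ge\Lambda(h)+\sum\log\langle g_i\rangle_{h_i}-O(E).
$$

*In particular, $\log\int_{W^\perp}\pi=O(E)$.*

*Proof.* Each of $q_i$ and $q_J$ is at least $1/2$ on a centred cube of side $d^{-C}$, and at most one everywhere.

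(i) The integral is unchanged by inserting $e^{\langle h,\gamma\rangle}$. Let $f$ be a normalized tilted factor, of dimension $p$. On the cube, $\log f\ge\max\log f-d^{C'}$. By concavity, $f\ge e^{-1}\max f$ on the copy of the cube shrunk by $d^{-C'}$ toward the mode. Hence $\max f\le d^{Cp}$.

The tilted block is therefore at most $d^{C|J|}$ times a product of uniform densities. For $i\notin J$, multiply the tilted factor by $g_i/\max(\langle g_i\rangle_{h_i},1/2)$. It remains to bound $\int_{W^\perp}\prod f_i$, over all rows, when $\int f_i\le1$ and $f_i\le d^C$.

By Cauchy–Binet, an orthonormal basis of $W$ has a maximal minor of modulus at least $n^{-T/2}$, on some set $I$ of rows. Parametrize $W^\perp$ by the coordinates outside $I$. The Jacobian is the reciprocal of that modulus, so the integral is at most $n^{T/2}d^{CT}$.

(ii) Let $h$ minimize $Z(h)=\int e^{\langle h,\gamma\rangle}\pi\prod g_i$ over $W$. The minimum exists because the support contains a neighbourhood of zero. From $Z(h)\le Z(0)$ we get $\Lambda(h)\le2n$. Integrating over a corner of the cube gives $\Lambda(h)\ge d^{-C}\|h\|_1-CnL$. Hence $\|h\|\le d^C$.

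Under the tilted law, $P_W\gamma$ has mean zero. Its density $f$ is log-concave and supported in a ball of radius $d^C$. Jensen's inequality gives

$$
\log f(0)\ge\int f\log f\ge-CTL.
$$

The required integral equals $Z(h)f(0)$. $\square$

## A.3 Expansion for one row

Write $D=(d-t+2)(1+\delta)$, so that the density proportional to $q$ has variance $1+\delta$. Define

$$
\Phi(m,h,\delta)=\frac{\int_{-L}^L(\ell(\xi)-1)\,e^{h\xi}\,(1-(\xi-m)^2/D)^a\,d\xi}{\int_{-L}^Le^{h\xi}\,(1-(\xi-m)^2/D)^a\,d\xi}.
$$

For real $|m|,|h|\le\eta$ and $|\delta|\le\eta^2$, this differs negligibly from $\langle\ell(m+\gamma)\rangle_h-1$. Put

$$
e(u)=|\kappa|(b+u)^{k/2-2}u.
$$

**Lemma 4.** *Suppose $|\delta^0|\le b$, $b^2\le u\le C\eta^2$ and $m^2+|\delta-\delta^0|\le Cu$. At $(m,0,\delta)$,*

$$
|\Phi|\le C|\kappa|(b+u)^{k/2},\qquad |\partial_\delta\Phi-\omega/2|\le Ce(u),
$$

$$
|\partial_m\Phi-\omega m|+|\partial_h\Phi-\omega m|\le C|m|\,e(u).
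$$

*Also $\partial_h^2\Phi=O(\eta^2)$ for $|h|\le\eta$, and $\partial_h^2\Phi(0,0,\delta^0)=\omega+O(|\kappa|b^{k/2})$.*

*Proof.* Let $d^{-1/4}\le\rho\le C\eta$, and allow complex $|m|,|h|\le\rho$ and $|\delta|\le\rho^2$. Expanding the logarithm shows that the weight in $\Phi$ is proportional to $e^{-\xi^2/2}\exp(\sum_{l\ge1}c_l\xi^l)$, where

$$
c_1=m+h+O(\rho^3),\qquad c_2=\frac\delta2+O(\rho^4),\qquad c_4=-\frac1{4d}+O(\rho^6),
$$

and $|c_l|\le(C\rho)^{l+2}$ for every other $l$.

The coefficient of $\xi^l$ in the second exponential is $O((C\rho)^l)$. The coefficient of $\xi^k$ is $\Pi(m+h,\delta)+O(\rho^{k+2})$, where

$$
\Pi(x,\delta)=[z^k]\exp\Big(xz+\frac{\delta z^2}2-\frac{z^4}{4d}\Big).
$$

Since $\rho L\to0$, the Taylor remainder after degree $k+1$ is $O(\rho^{k+2}|\xi|^{k+2})$ on $[-L,L]$.

The Gaussian integral of $(\ell-1)\xi^l$ vanishes for $l<k$ and for $l=k+1$, and equals $\kappa$ for $l=k$. The remainder is controlled by Cauchy–Schwarz and $\|\ell-1\|_2\le K|\kappa|$. The normalized denominator is $1+O(\rho^2)$. Therefore

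$$
\Phi=\kappa\,\Pi(m+h,\delta)+O(|\kappa|\rho^{k+2}).
$$

The error is holomorphic and even in $(m,h)$. By Cauchy's estimates, its $\delta$-derivative and its second derivatives in $(m,h)$ are $O(|\kappa|\rho^k)$ on the half-size polydisc. By evenness, its first derivatives in $(m,h)$ at $h=0$ are $O(|m||\kappa|\rho^k)$.

Take $\rho^2=C(b+u)$, so that $\rho^4\le Cu$. By (3), $\kappa\,\partial_x^2\Pi(0,\delta^0)=\omega$. Thus $\kappa\,\partial_x^2\Pi(x,\delta)=\omega+O(e(u))$ for $|x|\le|m|$. Since $\Pi$ is even in $x$ and $\partial_\delta\Pi=\frac12\partial_x^2\Pi$, the displayed bounds follow. The last two claims use $\rho=C\eta$ and $\rho^2=Cb$ respectively. $\square$

## A.4 Uniform control over subspaces

Condition on $v$. Call a subspace $U$ *admissible* if $\dim U\le T$ and $S\le d\tau\le2S$. Then $b^2\le\tau\le b$ and $T\tau=o(1)$.

Put $\zeta_i=\|P_Ux_i\|^2-t(1+\delta_i^0)$. The definition of $D_i$ gives

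$$
\delta_i=\delta_i^0-\tau(1+\delta_i^0)-\frac{(1-\tau)\zeta_i}{d-t+2}. \tag{6}
$$

Call row $i$ *light* if $|m_i|\le\eta$ and $|\zeta_i|\le\eta^3d$. Let $\bar m_i$ and $\bar\zeta_i$ be clipped to these ranges, and obtain $\bar\delta_i$ by using $\bar\zeta_i$ in (6). Define

$$
u_i=\bar m_i^2+\tau+|\bar\zeta_i|/d,\qquad H_i=e(u_i)^2u_i,
$$

$$
\psi_i=\Phi(\bar m_i,0,\bar\delta_i)-\tfrac12\omega_i(\bar m_i^2+\bar\delta_i-\delta_i^0).
$$

Set $\psi_i=H_i=0$ if $|\delta_i^0|>b$. By Lemma 4, $|\psi_i|\le C|\kappa|(b+u_i)^{k/2}\le C\eta^4$.

**Lemma 5.** *With $P$-probability at least $1-d^{-A}$:*

1. *$|\xi_i|\le L$, $|\delta_i^0|\le b$ and $\varepsilon_i\ge d^{-C}$ for all $i$.*
2. *$\|X_I\|_{\rm op}^2\le4d$ for every set $I$ of at most $d^{2/3}$ rows.*
3. *$\|\sum_i\omega_i^2x_ix_i^\top\|_{\rm op}\le(\beta^2+o(1))d$.*
4. *$\sum_i\psi_i\le o(S)$ and $\sum_iH_i\le o(S)$, uniformly over admissible $U$.*

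*Proof.* Claim 1 is a union bound. Claim 2 follows from the Gaussian operator-norm bound, a union over $e^{CLd^{2/3}}$ sets, and $\|\xi_I\|\le Ld^{1/3}$. Claim 3 follows from (4) and the matrix Chernoff bound, since each summand has norm at most $CL^2$. We now prove claim 4.

**Step 1: means.** Fix $U$. Because $\ell\le K$, Gaussian tail and moment bounds for one row also hold under $P$, up to the factor $K$. In particular $\|u_i\|_p\le C_p\tau$, and a row fails to be light with negligible probability. Using $n\kappa^2b^{k-4}\le Cd^2L^{k-4}$,

$$
n\,\mathbb E_PH_i\le Cn\kappa^2b^{k-4}\tau^3\le CL^{k-4}S^3/d\le CSL^{-k-4}. \tag{7}
$$

Under $Q$, given $(N_i,P_Ux_i)$, the variable $\gamma_i$ has density proportional to $q_i$. Up to negligible errors in $L^2$, it follows that

$$
\psi_i=\mathbb E_Q[\ell(\xi_i)-1-r(\xi_i,N_i)\mid N_i,P_Ux_i],
$$

and that $1+\Phi(\bar m_i,0,\bar\delta_i)$ is the likelihood ratio of $(N_i,P_Ux_i)$. Thus $\mathbb E_Q\psi_i$ is negligible, and

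$$
n\,|\mathbb E_P\psi_i|\le n\,\mathbb E_Q|\psi_i\Phi|+o(1)\le Cn\kappa^2b^k\le CL^k=o(S).
$$

**Step 2: decomposition.** Drop the row index and put $u'=\bar m^2+\tau$ and $u''=|\bar\zeta|/d$. Write $\psi=G_0+G_1+G_2$, where $G_0=\Phi(0,0,\delta^0)$ and $G_0+G_1$ is the value of $\psi$ at $\bar\zeta=0$. Integrating the derivative bounds of Lemma 4 gives

$$
|G_0|\le C|\kappa|b^{k/2},\qquad |G_1|\le Ce(u')u',\qquad |G_2|\le Ce(u)u''.
$$

Splitting $H$ at $\bar\zeta=0$ gives two terms with the same bounds as $G_1$ and $G_2$. The remaining steps apply to them unchanged.

For fixed $t$, the term $G_0$ does not depend on $U$. Hoeffding's inequality bounds its centred sum by $CL^{k/2+1}$ outside a negligible event.

For the other terms we use $e^x\le1+x+x^2e^{|x|}$ and Cauchy–Schwarz. If $\mathbb Ee^{2\theta|G|}\le C$, then with probability $1-e^{-y}$ the centred sum of $n$ copies of $G$ is at most

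$$
Cn\theta\|G\|_4^2+y/\theta. \tag{8}
$$

The summands are $d^C$-Lipschitz in their parameters, so nets of mesh $d^{-C}$ suffice.

**Step 3: the term $G_1$.** For fixed $t$, it depends on $U$ only through $P_Uv$. A union bound therefore needs $y=CdL$. Take $\theta=1/(\eta\tau)$. Then $\theta|G_1|\le C\eta u'/\tau$, which has the required exponential moment. Also $\|G_1\|_4\le C|\kappa|b^{k/2-2}\tau^2$. By (7), the bound (8) is at most

$$
CSL^{-k-4}/\eta+C\eta LS=o(S).
$$

**Step 4: the term $G_2$.** Here a union bound needs $y=CdTL$. Take $\theta=d$. Splitting according to whether $|\zeta|\le T$,

$$
d|G_2|\le Cu|\bar\zeta|\le C\big(1+Tm^2+\eta^2|\zeta|\mathbf 1_{|\zeta|>T}\big).
$$

This has the required exponential moment, because $T\tau=o(1)$ and $\Pr(|\zeta|>x,\ |\delta^0|\le b)\le Ce^{-cx}$ for $x\ge T$. Since $\|\bar\zeta\|_8\le C\sqrt T$, we have $\|G_2\|_4\le C|\kappa|b^{k/2-2}\tau\sqrt T/d$. The bound (8) is at most

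$$
CL^{k-4}S^2T/d+CTL=o(S).\qquad\square
$$

## A.5 Lemma 2 (likelihood comparison)

Work on the event of Lemma 5, with claim 1 extended to the appended row if there is one. That event is uniform over admissible subspaces, so it applies to the adaptively chosen $U$.

**Step 1: exceptional rows.** Let $J$ consist of the appended row and the rows with $|m_i|>L$ or $|\zeta_i|>\eta^3d$. For $|I|\le d^{2/3}$, claim 2 gives $\sum_Im_i^2\le8S$ and $\sum_I\|P_Ux_i\|^2\le4dT$. Consequently

$$
|J|\le1+8S/L^2+4T/\eta^3,\qquad \#\{i:|m_i|>\eta\}\le8S/\eta^2. \tag{9}
$$

In particular $TL^2+|J|L=o(S)$. Outside $J$ we have $|\delta_i|\le C\eta^3$. For every row, $\varepsilon_i/2\le D_i\le2d$. Lemma 1 therefore applies.

**Step 2: reduction to single rows.** Write $\ell_i=\ell(m_i+\gamma_i)$ and $r_i=r(m_i+\gamma_i,N_i)$. By (3), $|r_i|\le CL^2b$. On $J$, use $\ell_i\le K$ in $\mathcal L$ and $1+r_i/\beta\ge1/2$ in $\mathcal L'$.

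The restriction $|\xi_i|\le L$ in $\mathcal L$ implies $\mathcal B$. In $\mathcal L'$ we impose $\mathcal B$, which can only decrease it. On $\mathcal B$ and for $i\notin J$, the truncation in $r_i$ is inactive. There $\log(1+r_i/\beta)$ has second derivative $o(1)$, while $(\log q_i)''\le-1/3$. The product is thus log-concave.

Apply Lemma 3(ii) to $\mathcal L'$ to obtain $h\in W$. Apply Lemma 3(i) to $\mathcal L$ with tilt $\beta h$. Convexity gives $\Lambda_J(\beta h_J)\le\beta\Lambda_J(h_J)$, so

$$
\log\mathcal L-\beta\log\mathcal L'\le o(S)+\sum_{i\notin J}\sup_{h\in\mathbb R}\Xi_i(h), \tag{10}
$$

where

$$
\Xi_i(h)=\Lambda_i(\beta h)-\beta\Lambda_i(h)+\log\max(\langle\ell_i\rangle_{\beta h},\tfrac12)-\beta\log\big(1+\langle r_i\rangle_h/\beta\big).
$$

**Step 3: a bound for every row outside $J$.** On $[-3L,3L]$ we have $\log q_i(\gamma)=-\gamma^2/2+O(\eta^2/L)$. For $|h|\le L$ this gives $\Lambda_i''(h)=1+o(1)$, and hence

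$$
\beta\Lambda_i(h)-\Lambda_i(\beta h)=\big(\tfrac12\beta(1-\beta)+o(1)\big)h^2. \tag{11}
$$

For standard normal $Z$ and every $x$, the third part of Assumption 1 gives

$$
\mathbb E\,\ell(x+Z)=\mathbb E_\nu e^{x\xi-x^2/2}\le1.
$$

Thus $\langle\ell_i\rangle_{\beta h}\le1+C\eta^2/L$ for $|h|\le L$. For $|h|>L$, use $\ell\le K$ and the fact that the left side of (11) increases with $|h|$, by convexity. Together these give, for all $h$,

$$
\Xi_i(h)\le C\eta^2/L-c\min(h^2,L^2). \tag{12}
$$

By (9), the non-light rows contribute at most $CS/L$ to (10). Their total contribution to $\sum_i|\psi_i|$ is also $o(S)$.

**Step 4: light rows.** If $|h|>\eta$, then (12) gives $\Xi_i(h)\le-c\eta^2\le\psi_i$.

Suppose $|h|\le\eta$. Lemma 4 and $\log(1+x)\le x$ give

$$
\log\max(\langle\ell_i\rangle_{\beta h},\tfrac12)\le\Phi(m_i,0,\delta_i)+\beta h\,\omega_im_i+C|h|\sqrt{H_i}+o(1)h^2.
$$

Put $r_i^0=\frac12\omega_i(m_i^2+\delta_i-\delta_i^0)$. We have $\langle\gamma_i\rangle_h=(1+o(1))h$ and, by evenness, $\langle\gamma_i^2\rangle_h=1+\delta_i+O(L^4h^2)$. Hence

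$$
\langle r_i\rangle_h=r_i^0+(1+o(1))h\,\omega_im_i+o(1)h^2.
$$

Since $u_i\ge b^2$, (3) gives $(r_i^0)^2\le CH_i$. Using $\beta\log(1+x/\beta)\ge x-Cx^2$ and (11), we obtain

$$
\Xi_i(h)\le\psi_i+CH_i+|h|\Big((1-\beta+o(1))|\omega_im_i|+C\sqrt{H_i}\Big)-\Big(\tfrac12\beta(1-\beta)-o(1)\Big)h^2.
$$

**Step 5: summation.** Maximize each quadratic over $h$ and sum over the light rows. Lemma 5 gives $\sum\omega_i^2m_i^2\le(\beta^2+o(1))R$, $\sum H_i=o(S)$ and $\sum\psi_i\le o(S)$. The cross terms are $o(S)$ by Cauchy–Schwarz. The right side of (10) is therefore at most

$$
\frac{(1-\beta)^2}{2\beta(1-\beta)}\,\beta^2R+o(S),
$$

which is (2). $\square$

## A.6 Theorem 1(b) (lower bound)

**Step 1: the window is improbable.** Fix a step of any procedure. Both sides of (2) are functions of $(\mathcal F,v)$. Changing measure and using Hölder's inequality with $\mathbb E_Q\mathcal L'=1$,

$$
\begin{aligned}
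P(S\le R\le2S)&\le2d^{-A}+e^{o(S)}\,\mathbb E_Q\big[(\mathcal L')^\beta e^{\beta(1-\beta)R/2}\mathbf 1_{R\ge S}\big]\\
&\le2d^{-A}+e^{o(S)}\big(\mathbb E_Q[e^{\beta R/2}\mathbf 1_{R\ge S}]\big)^{1-\beta}.
\end{aligned}
$$

Under $Q$, the vector $v$ is independent of $U$. The moments of $R$ are then at most those of $\chi_T^2$, so $\mathbb E_Qe^{(1+\beta)R/4}\le C^T$. The last term above is at most $\exp(-(1-\beta)^2S/4+o(S))$. Since $A$ is arbitrary,

$$
P(S\le R\le2S)\le d^{-A'}\quad\text{for every fixed }A'\text{ and large }d. \tag{13}
$$

This holds with or without the appended row. It remains to exclude a step from $R_-<S$ to $R_+>2S$. Below, $U$ and $W$ are the spans before that step.

**Step 2: right queries do not jump.** By Step 1 of A.1, the posterior of $v$ under $P$ is invariant under rotations of $U^\perp$. The new unit direction $u\in U^\perp$ is determined by the past. Hence $P(d\langle u,v\rangle^2>S)\le2e^{-cS}$.

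**Step 3: left queries do not jump.** We may take the query $w$ to be a unit vector orthogonal to $W$. With $g=P_{U^\perp}X^\top w$,

$$
R_+=R_-+d\langle g,v\rangle^2/\|g\|^2.
$$

First, $|\log\|g\||\le n^2$ outside a negligible event. To see this, restrict to $N\in[0,2d]^n$, where $\|g\|\le\sqrt{2nd}$. There $P$ is at most $(Kd)^n$ times the law under which $X$ is standard Gaussian and $N$ is independent and uniform on $[0,2d]^n$. Under that law $g$ is conditionally standard Gaussian in $U^\perp$, so $\|g\|\le e^{-n^2}$ has probability at most $e^{-n^2}$.

Now append a standard Gaussian row $x_0$. Modify the procedure so that it ignores this row until the present step and then queries $w+\sigma e_0$, with $\log\sigma$ uniform on $[-2n^2,2n^2]$. Put $g_0=P_{U^\perp}x_0$. The resulting value of $R$ is

$$
R(\sigma)=R_-+d\,\frac{\langle g+\sigma g_0,v\rangle^2}{\|g+\sigma g_0\|^2}.
$$

Given the original data, with probability at least $1/2$,

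$$
d/2\le\|g_0\|^2\le2d,\qquad|\langle g_0,v\rangle|\le3,\qquad|\langle g_0,g\rangle|\le3\|g\|.
$$

On this event $R(\sigma)$ is $4d$-Lipschitz in $\log\sigma$. If the original procedure jumps, then

$$
R(d^{-2}\|g\|)\ge2S-1,\qquad R(d^2\|g\|)\le S+19.
$$

So $R(\sigma)=3S/2$ somewhere between these points, and $R(\sigma)\in[S,2S]$ on an interval of $\log\sigma$ of length at least $1/d$. Applying (13) to the modified procedure bounds the probability of the jump by $8n^2d\cdot d^{-A'}$, plus a negligible term.

**Step 4: conclusion.** Choose $A'$ large and take a union bound over the steps. With probability at least $1-d^{-A}$, the final value of $R$ is below $S$. Since $\hat v\in U$, we have $\langle\hat v,v\rangle^2<S/d$. $\square$

## A.7 Theorem 1(a) (upper bound)

We use two published results.

- *Spectrum universality* (Brailovskaya and van Handel, 2024). Let $Y$ be a deterministic symmetric $d\times d$ matrix plus independent centred symmetric summands of norm at most $B$. Let $G$ be Gaussian with the same mean and covariance. Put $\sigma^2=\|\mathbb E(Y-\mathbb EY)^2\|$ and $\sigma_*^2=\sup_{\|u\|=\|u'\|=1}\operatorname{Var}(u^\top Yu')$. With probability at least $1-de^{-y}$, the Hausdorff distance between the spectra of $Y$ and $G$ is at most $C(\sigma_*y^{1/2}+B^{1/3}\sigma^{2/3}y^{2/3}+By)$.
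- *Spiked Wigner matrices* (Féral and Péché, 2007). Let $\mathsf W$ be a GOE matrix with off-diagonal variance $1/d$, so that $\|\mathsf W\|\to2$. For fixed $\lambda>1$, the top eigenvalue of $\lambda vv^\top+\mathsf W$ tends to $\lambda+1/\lambda$ in probability.

**Step 1: the mean.** Let $\lambda^2=1+\epsilon/2$ and $n_1=\lceil\lambda^2n_\star\rceil$. Form

$$
Y=\sum_{i\le n_1}\omega_i\big(x_ix_i^\top-(1+\delta_i^0)I\big).
$$

A product with $Y$ costs two queries. Since $\mathbb E_Q[\xi^2\mid N]=1+\delta^0$, Lemma 4 with $t=0$ and (4) give

$$
v^\top(\mathbb EY)v=n_1\mathbb E_Q\big[\omega\,\partial_h^2\Phi(0,0,\delta^0)\big]+o(1)=(1+o(1))\lambda^2d.
$$

Write $\varepsilon_i$ as the squared length of two further Gaussian coordinates. The corresponding matrix in dimension $d+2$ has trace zero, and its mean is isotropic on $v^\perp$. Hence $\mathbb EY=\lambda^2d\,vv^\top+o(d)$ in operator norm.

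**Step 2: the noise.** Here $B\le Cdb$, $\sigma=O(d)$ and $\sigma_*=O(\sqrt d)$. With $y=2L$, the universality error is $o(d)$.

The Gaussian matrix $G-\mathbb EG$ is invariant under orthogonal maps fixing $v$. Its traceless block on $v^\perp$ and its off-diagonal block are therefore independent and isotropic. By (4), their off-diagonal entries have variance $(1+o(1))\lambda^2d$. The remaining part lies in the span of $I$ and $vv^\top$ and has norm $O_P(\sqrt d)$. Thus

$$
G/(\lambda d)=\lambda vv^\top+\mathsf W+o_P(1)
$$

in operator norm, for a suitable GOE matrix $\mathsf W$.

Apply universality to $Y$ and to $Y-\lambda^2d\,vv^\top$. In probability,

$$
\lambda_{\max}\big(Y/(\lambda d)\big)\to\lambda+1/\lambda,\qquad\|Y/(\lambda d)-\lambda vv^\top\|\to2.
$$

By interlacing, the other eigenvalues of $Y/(\lambda d)$ have modulus at most $2+o_P(1)$. The top eigenvector $u$ satisfies $\lambda\langle u,v\rangle^2\ge\lambda+1/\lambda-2-o_P(1)$. Power iteration from a random start therefore reaches overlap bounded away from zero in $O(\log d)$ products.

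**Step 3: refinement.** Given a unit vector $u$ and $n_2$ unused rows, compute $g=n_2^{-1}\sum_i\mathrm{He}_{k-1}(\langle u,x_i\rangle)x_i$. The Hermite tensor of $x$ of order $l$ has mean $\mathbb E[\mathrm{He}_l(\xi)]\,v^{\otimes l}$. The Hermite recurrence then gives

$$
\mathbb Eg=\kappa\langle u,v\rangle^{k-1}v,\qquad\mathbb E\|g-\mathbb Eg\|^2\le Cd/n_2. \tag{14}
$$

With $n_2=\lfloor\epsilon n_\star/3\rfloor$, the variance is $o(\kappa^2)$. The output $\hat v=g/\|g\|$ has $|\langle\hat v,v\rangle|\to1$ in probability. $\square$

## A.8 Proposition 1 (larger budgets)

Query a basis of a fixed $T$-dimensional subspace $U$. Then $\|P_Uv\|^2=(1+o_P(1))T/d$.

For a unit $u\in U$, the statistic $\mathrm{He}_k(\langle u,x\rangle)$ has mean $\kappa\langle u,v\rangle^k$ and bounded variance. On half of the sample, estimate these means over a $1/2$-net of the unit sphere of $U$, using medians of $CT$ block means. With probability at least $1-e^{-T}$, all errors are $O(\sqrt{T/n})$, which is $o(|\kappa|(T/d)^{k/2})$.

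The net point with the largest absolute estimate therefore has $\langle u,v\rangle^2\ge cT/d$. Apply (14) on the other half, using one left query. The ratio of the variance to the squared mean is $O(d^k/(n\kappa^2T^{k-1}))\to0$. $\square$

## A.9 The mixtures satisfy Assumption 1

The error formula for Gauss–Hermite quadrature is

$$
\mathbb Ef(Z)-\mathbb Ef(B)=\frac{M!}{(2M)!}f^{(2M)}(x_0)\quad\text{for some }x_0.
$$

It gives matching moments below order $2M$, $\mathbb E\,\mathrm{He}_{2M}(B)=-M!$, and $\mathbb Ee^{tB}\le e^{t^2/2}$. Since $\mathbb E\,\mathrm{He}_l(\xi)=\alpha^l\,\mathbb E\,\mathrm{He}_l(B)$, the first and third conditions follow.

Completing the square gives $\ell\le(1-\alpha^2)^{-1/2}\max e^{B^2/2}$. Cramér's bound $|\mathrm{He}_l(x)|\le Ce^{x^2/4}\sqrt{l!}$ gives

$$
\|\ell-1\|_2^2=\sum_{l\ge2M}\frac{\alpha^{2l}(\mathbb E\,\mathrm{He}_l(B))^2}{l!}\le\frac{C\alpha^{4M}}{1-\alpha^2}.
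$$

This is the second condition. $\square$
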